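# The Exact Range of Exponents for Which the Inexact Regularized Proximal Newton Method Converges without an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact regularized proximal Newton (IRPN) method of Yue, Zhou, and So minimizes the sum of a smooth convex function $f$ and a closed convex function $g$. It regularizes the Hessian of $f$ by the $\rho$-th power of a residual, and its iterates are known to converge under the Luo-Tseng error bound. We ask for which $\rho$ they converge under convexity alone. The answer depends on derivatives of $f$ that the method never evaluates. On the class of problems where $f$ has a Lipschitz gradient and a Lipschitz $p$-th derivative, convergence is guaranteed if and only if $\rho\le 1-1/p$. The positive part allows any $g$, unbounded solution sets, and inner problems solved up to a subgradient tolerance. The negative part holds already in $\mathbb R^3$, with $g=0$, exact inner solutions, and unit steps. In particular, the threshold for Lipschitz Hessians is $\rho=1/2$, and the classical choice $\rho=1$ can fail on a coercive $C^\infty$ convex function.

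## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1}$$
where $f,g$ are closed proper convex functions and $f$ is twice continuously differentiable on an open set containing $\operatorname{dom}(g)$. At an iterate $x^k$, the IRPN method [21] approximately minimizes a model of $F$ whose quadratic part has the matrix
$$H_k=\nabla^2f(x^k)+\mu_kI,\qquad \mu_k=c\cdot r(x^k)^\rho ,\tag{2}$$
and then performs a backtracking line search. Here $r$ is the proximal gradient residual, $c>0$, and $\rho\in[0,1]$. The choice $\rho=0$ gives the constant regularization of newGLMNET. For $g=0$, the choice $\rho=1$ gives the regularized Newton step of Li et al. [12] and Polyak [18].

Yue et al. [21] showed that all accumulation points of the iterates are optimal. Under the Luo-Tseng error bound (EB), they showed that the iterates converge, with order $1+\rho$ when $\rho\in(0,1)$. The EB thus serves two purposes: it gives the rate, and it gives the existence of a limit. Some such assumption is needed for the first purpose. Its role in the second is less clear, because the proximal point and proximal gradient methods converge under convexity alone. This raises the following question.

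> *For which exponents $\rho$ do the iterates of IRPN converge on every convex problem that has a solution?*

Later work has weakened the EB without removing it. Mordukhovich et al. [16] used metric $q$-subregularity. Liu et al. [13] used the Kurdyka-Łojasiewicz property for $\rho=0$ and a Hölderian EB for $\rho\in(0,1)$. The iterate convergence results of vom Dahl and Kanzow [20] and of Lee and Wright [11] also rest on Hölderian EBs. Without growth conditions, the standard tool is quasi-Fejér monotonicity [3]. Its variable metric versions [4, 5, 19] require uniformly positive definite matrices that vary in a summable way, and the matrices (2) need not have either property.

Another line of work concerns objective values. Mishchenko [15] and Doikov and Nesterov [10] obtained the rate $O(k^{-2})$ for $\rho=1/2$, with $c$ tied to the Lipschitz constant of the Hessian. Doikov et al. [9] matched the exponent to the smoothness of $f$, taking $1/2$ for a Lipschitz Hessian and $2/3$ for a Lipschitz third derivative. On the negative side, Bolte and Pauwels [2] constructed smooth convex functions on which the unregularized continuous-time Newton flow does not converge.

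We answer the question for every integer order of smoothness. Let $f$ have a Lipschitz gradient and a Lipschitz $p$-th derivative.

1. If $0\le\rho\le1-1/p$, then the iterates converge to an optimal solution, for every $g$ and every $c>0$ (Theorem 1). Inner accuracy is measured here by a subgradient. This covers exact inner solutions, and for $g=0$ it is precisely the stopping rule of [21].
2. If $1-1/p<\rho\le1$, then for every $c>0$ there is an instance with $g=0$ whose iterates accumulate on a whole segment (Theorem 3). For $\rho=1$, the instance is $C^\infty$.
3. For non-smooth $g$ and the weaker residual-based stopping rule of [21], convergence holds for $0<\rho<1-1/p$, provided that $g$ and $\nabla^2 f$ are Lipschitz on $\operatorname{dom}(g)$ (Theorem 2). We do not settle the two end points for this variant.

Section 2 collects the assumptions and some elementary facts, and Section 3 describes the method. The convergence results are proved in Section 4 and the counterexamples are built in Section 5. Section 6 concludes.

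*Notation.* We write $F^*$ and $\mathcal X$ for the optimal value and the solution set of (1). Norms are Euclidean or the induced operator norms, and $D^mf$ is the $m$-th derivative of $f$.

## 2 Preliminaries

We assume throughout that $\mathcal X\neq\emptyset$. We fix an initial point $x^0\in\operatorname{dom}(g)$ and an integer $p\ge1$.

**Assumption 1.** The function $f$ is $C^2$ on an open set $\mathcal U\supseteq\operatorname{dom}(g)$, and

(a) $\nabla f$ is $L_1$-Lipschitz on $\mathcal U$;

(b) $D^pf$ exists on $\mathcal U$ and is $L_p$-Lipschitz on $\mathcal L:=\{x: F(x)\le F(x^0)\}$.

For $p=2$, this follows from [21, Assumption 1]. The least squares and logistic losses satisfy it for every $p$. If $\mathcal X$ is bounded, then (b) holds for every $f\in C^{p+1}(\mathcal U)$.

### 2.1 The Residual Function

Fix $x\in\operatorname{dom}(g)$ and put
$$u=\operatorname{prox}_g(x-\nabla f(x)),\qquad R=x-u,\qquad r=r(x)=\|R\|,$$
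$$\ell(z)=f(x)+\langle\nabla f(x),z-x\rangle+g(z),\qquad W=\ell(x)-\ell(u).$$
Since $R\in\partial\ell(u)$, we have $\ell(z)\ge\ell(u)+\langle R,z-x\rangle+r^2$ for all $z$. Hence
$$r^2\le W,\qquad \ell(x)-\ell(z)\le W+r\|x-z\|.\tag{3}$$
Moreover, $F(x-sR)\le F(x)-sW+L_1s^2r^2/2$ for $s\in[0,1]$. Taking $s=\min\{1,1/L_1\}$ gives
$$r^2\le2\max\{1,L_1\}\,(F(x)-F^*).\tag{4}$$

### 2.2 A Convergence Criterion

We use the quasi-Fejér argument [3] in the following form.

**Fact 1.** *Let all accumulation points of $\{x^k\}$ lie in $\mathcal X$. Suppose that for every $z\in\mathcal X$ and $\lambda>0$, the numbers $D_k=\max\{\|x^k-z\|,\lambda\}$ satisfy $D_{k+1}\le(1+\pi_k)D_k$ for some summable $\pi_k\ge0$. Then $\{x^k\}$ converges to a point of $\mathcal X$.*

Indeed, $\{D_k\}$ converges, so the iterates are bounded. If $z$ is an accumulation point, then $D_k\to\lambda$ for every $\lambda>0$.

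To check summability we use the following bound, which follows by comparison with an integral. If $T_0\ge T_1\ge\cdots>0$ and $\nu\in(0,1)$, then
$$\sum_{k\ge0}(T_k-T_{k+1})\,T_k^{\nu-1}\le T_0^\nu/\nu.\tag{5}$$

## 3 The Inexact Regularized Proximal Newton Method

Let $\ell_k$ be the function $\ell$ at $x=x^k$, and let $q_k(z)=\ell_k(z)+\frac12\langle H_k(z-x^k),z-x^k\rangle$. The parameters are $c>0$, $\rho\in[0,1]$, $0<\theta<\zeta<1/2$, and $\eta,\beta\in(0,1)$.

**Algorithm 1 (IRPN).** For $k=0,1,\ldots$:

1. Stop if $r(x^k)=0$. Otherwise form $H_k$ by (2), and put $\eta_k=\eta\min\{r(x^k),r(x^k)^{1+\rho}\}$.
2. Find $\hat x=x^k+d^k\in\operatorname{dom}(g)$ with
$$q_k(\hat x)-q_k(x^k)\le\zeta\,(\ell_k(\hat x)-\ell_k(x^k))\tag{6}$$
that satisfies the chosen stopping rule, which is one of
$$\operatorname{dist}(0,\partial q_k(\hat x))\le\eta_k,\tag{S}$$
$$\|\hat x-\operatorname{prox}_g(\hat x-\nabla f(x^k)-H_kd^k)\|\le\eta_k.\tag{R}$$
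3. Set $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ with
$$F(x^k)-F(x^k+\alpha d^k)\ge\theta\,(\ell_k(x^k)-\ell_k(x^k+\alpha d^k)).\tag{7}$$

Rule (R) is the one in [21]. Rule (S) implies (R) by the non-expansiveness of $\operatorname{prox}_g$ (cf. [16]), and the two coincide when $g=0$. The exact minimizer of $q_k$ satisfies (6) and (S).

**Fact 2** ([21, Lemma 2 and Proposition 2]). *Under Assumption 1(a), the line search terminates, $r(x^k)\to0$, and all accumulation points of $\{x^k\}$ lie in $\mathcal X$.*

We assume from now on that the algorithm does not stop, and we write
$$F_k=F(x^k),\qquad\Delta_k=F_k-F^*,\qquad\varepsilon_k=F_k-F_{k+1},\qquad\delta_k=\ell_k(x^k)-\ell_k(x^k+d^k).$$
When discussing a single iteration, we drop the index $k$, use the notation of Section 2.1 at $x=x^k$, and put $x^+=x^{k+1}$ and $B=\nabla^2f(x)$. Either stopping rule provides a vector $e$ with
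$$\|e\|\le\eta\min\{r,r^{1+\rho}\},\qquad e-Hd\in\partial\ell(y),\tag{8}$$
where $y=\hat x$ under (S) and $y=\hat x-e$ under (R).

The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $p,L_1,L_p,\Delta_0$, and the parameters of the algorithm.

**Lemma 1.** *Under either rule, $r$, $\mu$, and $\|H\|$ are at most $C$, and*
$$\langle Hd,d\rangle\le2\delta,\qquad\theta\alpha\delta\le\varepsilon,\qquad\mu\le C\Delta^{\rho/2},\qquad\|Hd\|\le C\sqrt\delta,\qquad\|e\|\|d\|\le Cr\sqrt\delta.\tag{9}$$
*Under (S), we also have*
$$r^2\le W\le C\delta,\qquad\|d\|\le Cr^{1-\rho}.\tag{10}$$

*Proof.* The bounds on $r,\mu,\|H\|$ follow from (4). Condition (6) reads $\frac12\langle Hd,d\rangle\le(1-\zeta)\delta$. Condition (7) and the convexity of $\ell$ give $\varepsilon\ge\theta\alpha\delta$. The rest of (9) follows from $\|Hd\|^2\le\|H\|\langle Hd,d\rangle$, $\|e\|\le Cr\mu$, and $\mu\|d\|\le\|Hd\|$.

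Under (S), we have $\hat x-u=d+R$. Thus (8) and (9) give
$$\delta-W=\ell(u)-\ell(\hat x)\ge\langle Hd-e,d+R\rangle\ge-Cr\sqrt\delta-\eta r^2.$$
Since $r^2\le W$, we get $(1-\eta)W\le\delta+C\sqrt{W\delta}$, and hence $W\le C\delta$.

The monotonicity of $\partial\ell$ gives $\langle e-Hd-R,d+R\rangle\ge0$. As $\langle e-R,R\rangle\le0$, it follows that $\mu\|d\|^2\le(2+\|H\|)\,r\|d\|$. ∎

## 4 Convergence Analysis of IRPN

The central estimate bounds how far one iteration can move away from any point with a lower objective value.

**Proposition 1.** *Suppose that Assumption 1 holds, $0\le\rho\le1-1/p$, and rule (S) is used. Let $z$ and $t,D>0$ satisfy $F(z)\le F_k-t$ and $\|x^k-z\|\le D$. Then*
$$\|x^{k+1}-z\|\le D\left(1+\frac{C\varepsilon_k}{t}\left[\frac{t^{1-\rho}}{D^{2-\rho}}+\Big(\frac tD\Big)^{1-\rho-1/p}+\Delta_k^{\rho/2}\right]\right).\tag{11}$$

This estimate and its proof lead to the two convergence theorems.

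**Theorem 1 (Convergence without an Error Bound).** *Suppose that Assumption 1 holds and $0\le\rho\le1-1/p$. Then the iterates of IRPN with rule (S) converge to a point of $\mathcal X$.*

**Theorem 2.** *Suppose that Assumption 1 holds, $0<\rho<1-1/p$, and $g$ and $\nabla^2f$ are Lipschitz on $\operatorname{dom}(g)$. Then the iterates of IRPN with rule (R) converge to a point of $\mathcal X$.*

The hypothesis on $g$ in Theorem 2 covers norms, indicator functions of closed convex sets, and their sums.

Let us explain where the threshold comes from. Take $z\in\mathcal X$ and $v=x-z$ of norm about one. The obstruction to Fejér monotonicity is the term $\alpha\langle Bd,v\rangle/\mu$. It can be absorbed by the usual negative term $-\alpha\Gamma/\mu$, where $\Gamma=\ell(x)-\ell(z)\ge\Delta$, at a cost of order $\varepsilon\langle Bv,v\rangle/(\mu\Gamma)$. A very smooth convex function that is nearly affine on a segment has little curvature along it, and Lemma 2 quantifies this as $\langle Bv,v\rangle=O(\Gamma^{1-1/p})$. Since $\mu$ is typically at least of order $\Delta^\rho$, the cost is $O(\varepsilon\Delta^{-\rho-1/p})$. By (5), this is summable when $\rho+1/p<1$.

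Summability is no longer guaranteed at $\rho=1-1/p$, and the same happens to the inexactness errors at $\rho=0$. For these two values we apply Proposition 1 to nearby non-optimal points $z$ and finish with a geometric argument.

### 4.1 Technical Lemmas

The first lemma is an inequality of Landau-Kolmogorov type.

**Lemma 2.** *Let $x,z\in\mathcal L$ and $v=x-z$. Let $\Gamma>0$ satisfy $\Gamma\ge f(z)-f(x)+\langle\nabla f(x),v\rangle$. Then*
$$\langle\nabla^2f(x)v,v\rangle\le C\,\Gamma\left(1+(\|v\|^{p+1}/\Gamma)^{1/p}\right).$$

*Proof.* For $p=1$, use $\|\nabla^2f(x)\|\le L_1$. Let $p\ge2$ and $v\ne0$. The function $\phi(s)=f(x-sv)-f(x)+s\langle\nabla f(x),v\rangle$ is convex, and $0\le\phi(s)\le s\Gamma$ on $[0,1]$. Let $T$ be its Taylor polynomial of degree $p$ at $0$, and put $h=\min\{1,(\Gamma/\|v\|^{p+1})^{1/p}\}$. On $[0,h]$ we have
$$|T|\le h\Gamma+L_ph^{p+1}\|v\|^{p+1}\le Ch\Gamma.$$
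All norms on polynomials of degree at most $p$ are equivalent. Applying this to $s\mapsto T(hs)$ gives $h^2T''(0)\le Ch\Gamma$. Since $T''(0)=\langle\nabla^2f(x)v,v\rangle$, the claim follows. ∎

**Lemma 3.** *Consider one iteration under either rule, and let $F(z)<F(x)$. Put*
$$v=x-z,\qquad\Gamma=\ell(x)-\ell(z),\qquad E=\ell(\hat x)-\ell(z)+\langle Hd,\hat x-z\rangle.$$
*Then $\Gamma\ge F(x)-F(z)$ and*
$$\|x^+-z\|^2\le\|v\|^2+\frac{2\alpha}{\mu}\left[C\delta\left(1+(\|v\|^{p+1}/\Gamma)^{1/p}\right)+E-\frac\Gamma2\right].$$

*Proof.* The number $\Gamma$ is the sum of $F(x)-F(z)>0$ and $f(z)-f(x)+\langle\nabla f(x),v\rangle\ge0$. This proves the first claim and shows that Lemma 2 applies. By definition, $\langle Hd,v+d\rangle=E+\delta-\Gamma$. Hence
$$\mu\langle d,v+d\rangle\le E+\delta-\Gamma+|\langle Bd,v\rangle|.$$
By (9),
$$|\langle Bd,v\rangle|\le\sqrt{2\delta\langle Bv,v\rangle}\le\frac\Gamma2+\frac{\delta\langle Bv,v\rangle}\Gamma.$$
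Now apply Lemma 2 and use $\|x^+-z\|^2\le\|v\|^2+2\alpha\langle d,v+d\rangle$. ∎

The next lemma is needed only for the two end points in Theorem 1. For $y_0,\ldots,y_N\in\mathbb R^n$, write
$$s_k=\|y_{k+1}-y_k\|,\qquad K_j=\operatorname{conv}\{y_j,\ldots,y_N\},\qquad\operatorname{len}(k,j)=s_k+\cdots+s_{j-1}.$$
Given $\sigma\in(0,1]$, call the sequence *$\sigma$-receding* if $\operatorname{dist}(y_k,K_{k+1})\ge\sigma s_k$ for all $k<N$.

The lemma is a variant of the length bounds for self-contracted curves and their relaxations [14, 6, 7]; see [1] for applications to algorithms. The passage from a uniformly pointed cone to a length bound is taken from that theory. We claim no novelty for the lemma, and we prove it in the form we need.

**Lemma 4.** *There is a constant $\Lambda=\Lambda(n,\sigma)\ge1$ with the following property. For every $\sigma$-receding sequence in $\mathbb R^n$, there is a vector $\xi$ with $\|\xi\|\le1$ such that $\operatorname{len}(0,j)\le\Lambda\langle\xi,y_j-y_0\rangle$ for all $j$.*

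*Proof.* We use induction on $n$, the case $n=0$ being trivial. After deleting consecutive repetitions, we may assume that the points are distinct.

*Step 1: there is $M=M(n,\sigma)$ such that $\|y_j-y_N\|\le M\|y_0-y_N\|$ for all $j$.* Translate so that $y_N=0$. Put
$$A=\frac{2\Lambda(n-1,\sigma/3)}\sigma,\qquad\lambda=\frac\sigma{4A+4}.$$
We claim that if $k<k'$ and $\|y_{k'}\|\ge2\|y_k\|$, then the unit vectors along $y_k$ and $y_{k'}$ are more than $\lambda/(2A)$ apart.

Suppose not. Scale so that $\|y_k\|=1$. Let $b=y_{k'}/\|y_{k'}\|$, and let $P$ be the orthogonal projection onto $b^\perp$. Let $j$ be the first index after $k$ with $\operatorname{len}(k,j)\ge\lambda$. Then $j\le k'$, so $K_j$ contains the segment $[0,2b]$. Also, $\|y_i-b\|\le2\lambda$ for $k\le i<j$.

For each such $i$, separation gives a unit vector $n_i$ with $\langle n_i,w-y_i\rangle\ge\sigma s_i$ for all $w\in K_{i+1}$. Taking $w=0$ and $w=2b$ shows that $|\langle n_i,b\rangle|\le2\lambda$. Therefore
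$$\|P(w-y_i)\|\ge\sigma s_i-2\lambda\|w-y_i\|\qquad(w\in K_{i+1}).\tag{12}$$
We have $\|y_j-b\|\le2\lambda(1+1/\sigma)\le1$, so $z:=\langle y_j,b\rangle b$ lies in $[0,2b]\subseteq K_j$. Consider the sequence $y_k,\ldots,y_j,z$. Under $P$, each of its steps keeps at least the fraction $\sigma/2$ of its length. For the last step this holds because it is orthogonal to $b$, and for the others it follows from (12).

We show by backward induction on $i$ that $Py_i,\ldots,Py_j,Pz$ is $\sigma/3$-receding. This is clear for $i=j$. Assume it for $i+1$, and let $w$ be a convex combination of $y_{i+1},\ldots,y_j,z$. Apply the lemma in dimension $n-1$ and average its conclusion with the weights of $w$. This gives $\|w-y_{i+1}\|\le A\|P(w-y_{i+1})\|$. Hence
$$\|w-y_i\|\le A\|P(w-y_i)\|+(A+1)s_i.$$
Inserting this in (12) gives $\frac32\|P(w-y_i)\|\ge\frac\sigma2s_i$, which completes the backward induction.

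The lemma in dimension $n-1$ now yields
$$\lambda\le\operatorname{len}(k,j)\le A\|Pz-Py_k\|=A\|Py_k\|\le\lambda/2.$$
This contradiction proves the claim.

Put $k_0=0$, and let $k_{m+1}$ be the first index after $k_m$ at which the norm is at least $2\|y_{k_m}\|$, if there is one. By the claim and the compactness of the sphere, the number of these indices is bounded in terms of $n$ and $\sigma$. Since $0\in K_{k+1}$, we have $\|y_{k+1}\|\le(2/\sigma)\|y_k\|$. Thus $\|y_{k_{m+1}}\|\le(4/\sigma)\|y_{k_m}\|$, and Step 1 follows.

*Step 2: a pointed cone.* If $z\in K_j$, then $y_0,\ldots,y_j,z$ is $\sigma$-receding. Step 1 therefore gives
$$\|y_j-y_0\|\le(M+1)\operatorname{dist}(y_0,K_j).\tag{13}$$
Let $b_j$ be the unit vector along $y_j-y_0$, and let $w_0$ be the point of least norm in $\operatorname{conv}\{b_1,\ldots,b_N\}$. By Carathéodory's theorem, $w_0=\sum_{m=0}^n\pi_mb_{j_m}$ with convex weights $\pi_m$ and $j_0\le\cdots\le j_n$.

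Put $w_m=\sum_{l\ge m}\pi_lb_{j_l}$. Then $w_m=T(z-y_0)$ for some $z\in K_{j_m}$ and some $T\ge\pi_m/\|y_{j_m}-y_0\|$. By (13), $\pi_m\le(M+1)\|w_m\|$, and hence $\|w_{m+1}\|\le(M+2)\|w_m\|$. Summing the weights gives $\|w_0\|\ge\kappa:=(M+2)^{-n-1}$. So $\xi=w_0/\|w_0\|$ satisfies
$$\langle\xi,y_j-y_0\rangle\ge\kappa\|y_j-y_0\|\quad\text{for all }j.\tag{14}$$

*Step 3: length.* Let $\mathcal N$ be a finite $\kappa/2$-net of the unit sphere. Step 2, applied to $y_k,\ldots,y_N$, gives $\xi_k\in\mathcal N$ with
$$\langle\xi_k,y_i-y_k\rangle\ge\tfrac\kappa2\|y_i-y_k\|\ge\tfrac{\kappa\sigma}2s_k\qquad(i>k).$$
Sum this over the indices $k<j$ that share a given value of $\xi_k$, taking $i$ to be the next such index, or $j$ for the last one. The sum telescopes. By Step 1 for $y_0,\ldots,y_j$, it is at most $M\|y_j-y_0\|$. Hence $\operatorname{len}(0,j)\le2M|\mathcal N|(\kappa\sigma)^{-1}\|y_j-y_0\|$, and (14) finishes the proof. ∎

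### 4.2 Proof of Proposition 1

We use the notation of Lemma 3, so that $\Gamma\ge t$. By (8)–(10),
$$E\le\langle e,v+d\rangle\le\frac\Gamma2+\frac{\|e\|^2D^2}{2t}+C\delta,\qquad\|e\|^2\le C\mu^2r^2\le C\mu^2\delta.$$
Lemma 3 and $\theta\alpha\delta\le\varepsilon$ then give
$$\|x^+-z\|^2\le D^2+C\varepsilon\left[\frac{1+D^{1+1/p}t^{-1/p}}{\mu}+\frac{\mu D^2}t\right].\tag{15}$$

If $r\ge t/(2D)$, then $1/\mu\le C(D/t)^\rho$. Substituting this and $\mu\le C\Delta^{\rho/2}$ into (15), and using $\sqrt{1+s}\le1+s$, we obtain (11).

If $r<t/(2D)$, then (3) gives $W\ge t/2$. By (9) and (10), $\alpha\le C\varepsilon/t$ and $\|d\|\le C(t/D)^{1-\rho}$. Thus $\|x^+-z\|\le D+\alpha\|d\|$ again implies (11). ∎

### 4.3 Proof of Theorem 1

Suppose first that $0<\rho<1-1/p$, and put $\nu=\min\{1-\rho-1/p,\ \rho/2\}$. Let $z$, $\lambda$, and $D_k$ be as in Fact 1. Proposition 1 with $t=\Delta_k$ and $D=D_k$ gives
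$$D_{k+1}\le\left(1+C_\lambda\,\varepsilon_k\Delta_k^{\nu-1}\right)D_k,\tag{16}$$
where $C_\lambda$ may depend on $\lambda$. The conclusion follows from (5) and Facts 1 and 2.

Now let $\rho\in\{0,1-1/p\}$, and put $a=(1-\rho)/(2-\rho)\in(0,1/2]$. In Proposition 1 we always have $t\le\Delta_0$, so the bracket in (11) is at most $C$ when $D\ge t^a$. Thus
$$F(z)\le F_k-t,\quad D\ge\max\{\|x^k-z\|,t^a\}\quad\Longrightarrow\quad\|x^{k+1}-z\|\le D\,(1+C\varepsilon_k/t).\tag{17}$$

*Step 1: $\Delta_k\to0$.* Suppose that $\Delta_k\ge t>0$ for all $k$. By (17) with $z\in\mathcal X$, the iterates are bounded. Since $r(x^k)\to0$, (3) and (10) give $\delta_k\ge t/C$ for large $k$, and $d^k\to0$. As $F_k-F(x^k+d^k)\ge\delta_k-L_1\|d^k\|^2/2$, the unit step is eventually accepted. Then $\varepsilon_k\ge\theta t/C$ for large $k$, which is impossible.

*Step 2: a local scale.* Let $t_k$ be the largest $t$ for which some $z$ satisfies $F(z)\le F_k-t$ and $\|z-x^k\|\le t^a$. Small positive $t$ qualify, by moving towards $\mathcal X$. The maximum is attained because $F$ is closed. Thus $0<t_k\le\Delta_k$. Let $z^k$ be a corresponding point, and put $\omega_k=t_k^a$. We need three properties.

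(i) *If $F(z)\le F_k-t$ and $t>t_k$, then $\|z-x^k\|\ge\omega_kt/t_k$.*

For $t'\in(t_k,t)$, the point $x^k+(t'/t)(z-x^k)$ has value at most $F_k-t'$. Hence $(t'/t)\|z-x^k\|>(t')^a$. Let $t'\downarrow t_k$.

(ii) *If $i>k$, then $\omega_i\le2\omega_k+\|x^i-x^k\|$.*

If $\omega_i>2\omega_k$, then $t_i/t_k\ge(\omega_i/\omega_k)^2\ge2\omega_i/\omega_k$. Applying (i) to $z^i$ gives $\omega_i+\|x^i-x^k\|\ge2\omega_i$.

(iii) *If $i>k$ and $F_{i-1}\ge F_k-t_k/2$, then $\|x^i-x^k\|\le C\omega_k\,(1+(F_k-F_i)/t_k)$.*

Apply (17) at iterations $k,\ldots,i-1$ with $z=z^k$ and $t=t_k/2$, starting from $D=\omega_k$. The product of all factors but the last is at most $\exp(C)$.

*Step 3: blocks.* Let $k^+$ be the first $i>k$ with $F_i<F_k-t_k$ or $t_i\le t_k/2$. It exists by Step 1. We claim that
$$\|x^i-x^k\|+\omega_i\le C\omega_k\left(1+\frac{F_k-F_i}{t_k}\right)\qquad(k\le i\le k^+).\tag{18}$$
For $k\le l<k^+$ we have $t_l>t_k/2$ and $F_l\in[F_k-t_k,F_k]$. Dividing this interval into four equal parts splits these indices into at most four consecutive groups. Let $m$ be the first index of a group, and let $i-1$ belong to that group. Then $F_{i-1}\ge F_m-t_m/2$, so (ii) and (iii) give
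$$\|x^i-x^m\|+\omega_i\le C\omega_m\left(1+\frac{F_k-F_i}{t_k}\right).$$
The last factor is at most $2$ when $i<k^+$. Chaining at most four of these bounds proves (18).

*Step 4: summation.* Put $\chi(k)=\max_{k\le i\le k^+}\|x^i-x^k\|$. Call $k$ *deep* if $F_{k^+}<F_k-t_k$. If $k$ is not deep, then (18) and the definition of $k^+$ give
$$\chi(k)\le C\omega_k,\qquad\omega_{k^+}\le2^{-a}\omega_k.$$
If $k$ is deep, then (18) and (i) give
$$\chi(k)+\omega_{k^+}\le Ch(k),\qquad h(k):=\operatorname{dist}\big(x^k,\{F\le F_{k^+}\}\big).$$

Consider the chain $k_0=0$, $k_{m+1}=k_m^+$. Over any finite or infinite run of consecutive non-deep terms starting at $k$, the sum of $\chi$ is at most $C\omega_k$. Hence, over a deep term $k$ together with the run that follows it, the sum is at most $Ch(k)$.

If there are no deep terms, this already gives $\sum_m\chi(k_m)<\infty$. Otherwise, let $j_0<\cdots<j_N$ be any initial list of the deep terms, and fix $z\in\mathcal X$. We have just shown that $\|x^{j_{l+1}}-x^{j_l}\|\le Ch(j_l)$. In the sequence $x^{j_0},\ldots,x^{j_N},z$, all points after $x^{j_l}$ lie in the convex set $\{F\le F_{j_l^+}\}$. So this sequence is $\sigma$-receding with $\sigma$ independent of $N$, and its $l$-th step has length at least $h(j_l)$. By Lemma 4,
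$$\sum_{l=0}^Nh(j_l)\le\Lambda\|x^{j_0}-z\|.$$
Therefore $\sum_m\chi(k_m)<\infty$ in this case too, and $\{x^k\}$ is a Cauchy sequence. Its limit lies in $\mathcal X$ by Fact 2. ∎

### 4.4 Proof of Theorem 2

Under (R), the bound $r^2\le C\delta$ is not available. We replace it by
$$T_k:=\sum_{i\ge k}\alpha_i\,r(x^i)^2\le C\Delta_k.\tag{19}$$
In this subsection, constants may also depend on the Lipschitz constants of $g$ and $\nabla^2f$.

To prove (19), we use the forward-backward envelope of Patrinos and Bemporad [17],
$$\varphi(x)=\min_w\left\{f(x)+\langle\nabla f(x),w-x\rangle+g(w)+\tfrac12\|w-x\|^2\right\}=\ell(u)+\tfrac12r^2.$$
Since $\varphi\le F$ and $\ell(u)\ge F^*-L_1r^2/2$, inequality (4) gives $|\varphi(x^k)-F^*|\le C\Delta_k$.

Take $w=(1-\alpha)u+\alpha y$ in the definition of $\varphi(x^+)$. The vector $x^+-w=(1-\alpha)R+\alpha e$ has norm at most $r$. By (7), $F(x^+)-\ell(x^+)\le\varepsilon/\theta$. Hence, by convexity,
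$$\begin{aligned}\varphi(x^+)&\le\ell(w)+\tfrac12\|x^+-w\|^2+\varepsilon/\theta+r\|\nabla f(x^+)-\nabla f(x)\|\\&\le\varphi(x)+\alpha\left[\ell(y)-\ell(u)+\tfrac12\|e\|^2-\tfrac12r^2\right]+\varepsilon/\theta+r\|\nabla f(x^+)-\nabla f(x)\|.\end{aligned}$$
By (8) and (9),
$$\ell(y)-\ell(u)\le\langle e-Hd,\,d+R-e\rangle\le\langle e,R-e\rangle+Cr\sqrt\delta.$$
So the square bracket is at most $-\frac12\|R-e\|^2+Cr\sqrt\delta$, where $\|R-e\|\ge(1-\eta)r$. The Lipschitz continuity of the Hessian and $r\le C\mu$ give
$$r\|\nabla f(x^+)-\nabla f(x)\|\le\alpha r\|Bd\|+C\alpha r\|d\|^2\le C\alpha(r\sqrt\delta+\delta).$$
Young's inequality now yields
$$\varphi(x^+)\le\varphi(x)-\tfrac14(1-\eta)^2\alpha r^2+C\varepsilon.$$
Summing from $k$ onwards proves (19).

Next, let $z$, $\lambda$, and $D=D_k$ be as in Fact 1, and let constants depend on $z$ and $\lambda$ too. The function $\ell$ is Lipschitz on $\operatorname{dom}(g)$ with constant $CD$. Hence (3) gives $\Delta\le\Gamma\le CDr$, so that $1/\mu\le C(D/\Delta)^\rho$. By (8) and (9),
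$$\begin{aligned}E&\le\ell(\hat x)-\ell(y)+\|e\|\,(\|v\|+\|d\|+\|Hd\|)\le CD\|e\|+Cr\sqrt\delta\\&\le\Gamma/2+C\mu^2r^2D^2/\Delta+C(\delta+r^2).\end{aligned}$$
Lemma 3 therefore gives (15) with $t=\Delta$ and with $\varepsilon+\alpha r^2$ in place of $\varepsilon$. Consequently, (16) holds with $\varepsilon_k+T_k-T_{k+1}$ in place of $\varepsilon_k$. By (19), $\Delta_k^{\nu-1}\le CT_k^{\nu-1}$. The errors are thus summable by (5), and Fact 1 applies. ∎

## 5 Non-Convergence above the Threshold

**Theorem 3.** *Let $\rho\in(0,1]$ and $c>0$. There exist a coercive convex function $f\in C^2(\mathbb R^3)$ and a point $x^0$ with the following properties.*

(i) *For every integer $m\ge2$ with $(m-1)(1-\rho)<1$, the function $f$ is $C^m$ and $D^mf$ is bounded.*

(ii) *The sequence*
$$x^{k+1}=x^k-\big(\nabla^2f(x^k)+c\|\nabla f(x^k)\|^\rho I\big)^{-1}\nabla f(x^k)$$
*satisfies $f(x^k)-f(x^{k+1})\ge\frac12\langle\nabla f(x^k),x^k-x^{k+1}\rangle$ for all $k$.*

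(iii) *The set of its accumulation points is $\{0\}\times[0,1]\times\{0\}$.*

By (ii), this is the sequence generated by IRPN with $g=0$ and exact inner solutions, for every admissible $\theta,\zeta,\eta,\beta$. If $\rho>1-1/p$, then (i) applies with $m=2$ and $m=p+1$, so Assumption 1 holds. If $\rho=1$, then $f$ is $C^\infty$.

The path we construct descends very slowly in $x_3$, sweeps back and forth in $x_2$, and zigzags with a tiny amplitude in $x_1$. The gradient has no $x_2$-component on the path, so the sweeping is caused entirely by the Hessian. Because of the zigzag, all iterates of one sweep lie on two parallel lines. Two thin ridges of curvature then steer the whole sweep, however many steps it takes.

### 5.1 The Path

For $j\ge2$, put
$$\gamma_j=3^{-j},\qquad\kappa_j=j^{-3},\qquad\lambda_j=\frac{\gamma_j^{1-\rho}}{c\,(1+\kappa_j^2)^{\rho/2}},\qquad U_j=\frac{\kappa_j\lambda_j}2,\qquad\tau_j=\kappa_jU_j.$$
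Let $N_j$ be the least even integer with $N_j\ge j^2/\lambda_j$. Define $s_j\in(0,1)$ by $s_j+1/s_j=N_j\lambda_j$, and put $b_j=s_j/N_j$.

Since $\lambda_j\le1/c$, we have $N_j\lambda_j\sim j^2$. Hence
$$s_j\sim j^{-2},\qquad b_j\sim j^{-4}\lambda_j,\qquad\tau_j=j^{-6}\lambda_j/2.$$
The sequences $U_j$ and $\tau_j$ decrease to $0$, because $\kappa\mapsto\kappa(1+\kappa^2)^{-\rho/2}$ is increasing. Fix $J\ge3$ so large that
$$\tau_j\le b_j/100\quad\text{and}\quad1/2\le s_{j+1}/s_j\le2\qquad(j\ge J-1).\tag{20}$$

Let $w_j=\sum_{i\ge j}s_i$. Let $v_j=0$ for even $j$ and $v_j=1$ for odd $j$. For $j\ge J$ and $0\le i\le N_j$, define
$$x^{j,i}=\Big(U_j\mathbf 1_{\{i\text{ odd}\}},\ \ v_j+(-1)^j\,i/N_j,\ \ w_j-ib_j\Big).$$
Then $x^{j,N_j}=x^{j+1,0}$. *Stage $j$* consists of the points with $0\le i<N_j$. Such a point has sign $+$ if $i$ is even and sign $-$ if $i$ is odd. Let $\{x^k\}$ list the stages $J,J+1,\ldots$ in order. This sequence is bounded, and its accumulation points are those in (iii).

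The step from a point of stage $j$ with sign $\pm$ is $d^\pm=(\pm U_j,\ (-1)^j/N_j,\ -b_j)$. We shall arrange that the gradient and the Hessian of $f$ at such a point are
$$G^\pm=\gamma_j(\mp\kappa_j,0,1),\qquad B^\pm=\frac{2\gamma_j}{\tau_j}a^\pm(a^\pm)^T,\qquad a^\pm:=\Big(\mp\frac{\kappa_j}2,\ \frac{(-1)^js_j}{1+s_j^2},\ \frac1{1+s_j^2}\Big).\tag{21}$$
The regularization parameter is then $\mu=c\|G^\pm\|^\rho=\gamma_j/\lambda_j$. Using $1/(N_j\lambda_j)=s_j/(1+s_j^2)$, we find
$$G^\pm+\mu d^\pm=\gamma_ja^\pm,\qquad\langle a^\pm,d^\pm\rangle=-\tau_j/2.$$
Hence $(B^\pm+\mu I)d^\pm=-G^\pm$. So (21) implies that $\{x^k\}$ obeys the recursion in (ii).

### 5.2 The Building Blocks

Define the affine functions
$$V_j(x)=\tfrac12\big(x_3-w_{j+1}-\tfrac12b_j\big),\qquad Y_j^+(x)=-\kappa_jx_1,\qquad Y_j^-(x)=\kappa_j(x_1-U_j),$$
$$Z_j(x)=\frac{(-1)^js_j(x_2-v_j)+x_3-w_j}{1+s_j^2}=\frac{(-1)^js_j(x_2-v_{j+1})+x_3-w_{j+1}}{1+s_j^2}.$$
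The gradient of $Y_j^\pm/2+Z_j$ is $a^\pm$. With $\psi(s)=\sqrt{1+s^2}-1$, consider the four convex functions
$$P_j^0=0,\qquad P_j^1=V_j+V_{j-1},\qquad P_j^\pm=V_j+Y_j^\pm+\frac{\tau_j}{800}\,\psi\!\left(\frac{40\,(Y_j^\pm/2+Z_j)}{\tau_j}\right).$$
Since $\psi(s)\le|s|$,
$$P_j^\pm\le V_j+Y_j^\pm+|Y_j^\pm|/40+|Z_j|/20.\tag{22}$$

**Lemma 5.** *Let $j\ge J$. At every point of the path, one of the four functions exceeds the other three by at least $\tau_j/2$. It is $P_j^1$ before stage $j$, it is $P_j^\pm$ at the points of stage $j$ with sign $\pm$, and it is $P_j^0$ after stage $j$.*

*Proof.* *During stage $j$.* At a point with sign $\pm$, we have $Z_j=Y_j^\pm=0$ and $Y_j^\mp=-\tau_j$. Also, $w_{j+1}+b_j\le x_3\le w_j$. Thus
$$P_j^\pm=V_j\ge b_j/4,\qquad P_j^\mp\le V_j-\tfrac{39}{40}\tau_j,\qquad P_j^1\le V_j-b_{j-1}/4.$$
The claim follows from (20) and $\tau_{j-1}\ge\tau_j$.

*After stage $j$.* Put $h=w_{j+1}-x_3\ge0$. We have $|x_2-v_{j+1}|\le h/s_{j+1}$, because equality holds in stage $j+1$ and $h\ge s_{j+1}$ afterwards. So $|Z_j|\le3h$. Moreover, $0\le x_1\le U_j$, so $Y_j^\pm\le0$. Since $V_j=-h/2-b_j/4$, inequality (22) gives $P_j^\pm\le-b_j/4$. Finally, $P_j^1\le V_j\le-b_j/4$.

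*In a stage $i<j$.* Put $h=x_3-w_j$, so that $h\ge\max\{b_i,b_{j-1}\}$. As above, $|x_2-v_j|\le h/s_{j-1}$, and so $|Z_j|\le3h$. Further,
$$|Y_j^\pm|\le\kappa_jU_i\le\tau_i\le h/100,\qquad V_{j-1}\ge h/4.$$
By (22), $P_j^1-P_j^\pm\ge(\frac14-\frac1{50}-\frac3{20})h\ge\tau_j$. Also, $P_j^1\ge V_j\ge b_j/4$. ∎

### 5.3 Proof of Theorem 3

We use the standard regularized maximum (see, e.g., [8, Lemma I.5.18]). Let $M:\mathbb R^4\to\mathbb R$ be the convolution of $y\mapsto\max_iy_i$ with an even $C^\infty$ probability density supported in $[-\frac15,\frac15]^4$. The function $M$ is convex and non-decreasing in each variable, and each of its derivatives of positive order is bounded. It satisfies $M(y)\ge\max_iy_i$, with equality when one coordinate exceeds all others by at least $2/5$. Put
$$f_j=\gamma_j\tau_j\,M\big(P_j^0/\tau_j,\ P_j^1/\tau_j,\ P_j^+/\tau_j,\ P_j^-/\tau_j\big),\qquad f=f_\infty+\sum_{j\ge J}f_j.$$
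Here $f_\infty$ is a mollification of $\max\{0,\|x\|-K\}$, with $K$ so large that $f_\infty$ vanishes near the path. All summands are non-negative, convex, and $C^\infty$, and $f_\infty$ is coercive. By Lemma 5, near each point of the path $f_j$ equals $\gamma_j$ times the dominant function there.

*Smoothness.* Each function $y\mapsto P_j^\bullet(\tau_jy)/\tau_j$ has derivatives of every positive order bounded uniformly in $j$. Hence, for $m\ge1$,
$$\sup\|D^mf_j\|\le C_m\gamma_j\tau_j^{1-m}\le C_m'\,j^{6(m-1)}\,3^{-j\,[1-(m-1)(1-\rho)]}.$$
This is summable when $(m-1)(1-\rho)<1$, and in particular for $m=1,2$. Since also $f_j(x^0)=O(\gamma_j)$, the series converges and can be differentiated termwise up to every such order. The derivatives of $f_\infty$ of positive order are bounded. This proves (i).

*Derivatives on the path.* Consider a point of stage $j$ with sign $\pm$.

- The summands $f_i$ with $i<j$ vanish near it.
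- Each $f_i$ with $i>j$ has gradient $(0,0,\gamma_i)$ and zero Hessian there, and $\sum_{i>j}\gamma_i=\gamma_j/2$.
- Near it, $f_j=\gamma_jP_j^\pm$, and the argument of $\psi$ vanishes at the point itself. So $f_j$ has gradient $\gamma_j(\mp\kappa_j,0,\frac12)$ and Hessian $B^\pm$ there.

Adding these contributions gives (21).

*Decrease.* We have $-\langle G^\pm,d^\pm\rangle=\gamma_j(b_j+\tau_j)\le1.01\,\gamma_jb_j$. A step between two points of stage $j$ decreases $f$ by exactly $\gamma_jb_j$. The step that leaves stage $j$ decreases $f_j$ by $\gamma_jb_j/4$, decreases $f_{j+1}$ by $\frac34\gamma_{j+1}b_j=\gamma_jb_j/4$, and decreases $\sum_{i>j+1}f_i$ by $\gamma_jb_j/6$. The total is $\frac23\gamma_jb_j$. In both cases the inequality in (ii) holds. ∎

Theorems 1 and 3 together answer the question of Section 1.

**Corollary 1.** *Fix an integer $p\ge1$ and any admissible parameters of IRPN with rule (S). The iterates converge for every solvable instance of (1) and every initial point satisfying Assumption 1 if and only if $\rho\le1-1/p$. The same equivalence holds if the inner problems are solved exactly, and for the class $g=0$ under rule (R).*

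## 6 Conclusions

The exponent $\rho$ in IRPN governs the existence of a limit as well as the local rate. Under the smoothness assumptions of [21], the largest exponent that guarantees convergence without an EB is $1/2$, and by [21] this exponent still gives order $3/2$ when the Luo-Tseng EB holds. For losses such as least squares and logistic regression, every $\rho<1$ is safe under rule (S), with any convex regularizer. The choice $\rho=1$ can fail even when all derivatives of $f$ of order two and higher are bounded. It remains open whether the end points $\rho=0$ and $\rho=1-1/p$ are safe when $g$ is non-smooth and only rule (R) is enforced.
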